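# Universal Measures That Identify the Model: The Smoothness Threshold d/4

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when comparing universal measures identifies the true model, for variables that may be finite or continuous. Suppose that Y and W are independent given Z, that Z has d continuous components, and that the conditional density of W given Z has smoothness β. If β < d/4, every MDL/Bayesian criterion that codes each model from its own variables with subpolynomial regret is inconsistent. If β > d/4, consistency is attainable with no smoothness of Y given Z, and we give two constructions. The first is a decomposable, score-equivalent Bayesian network score with almost logarithmic regret. The second is a marginal likelihood for feature selection that keeps the leading regret term of the Krichevsky-Trofimov code. For conditional codes we also find the exact cost of consistency below the threshold. If Y given Z has smoothness α, it is $n^{(d-4\beta)/(d+2\alpha-2\beta)}$ up to logarithmic factors.**

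## I. Introduction

Suppose we predict $Y$ from features $Z$ and must decide from $n$ examples whether further features $W$ are needed. The minimum description length (MDL) and Bayesian criteria describe $Y$ with and without $W$, and choose the shorter description.

Suzuki [18], building on Ryabko's histogram mixtures [14], defined this comparison for general variables. He proved that his measures are universal, and Dębowski [5] later obtained universality for every finite reference measure. However, universality controls a description length only up to $o(n)$. If $W$ is unnecessary, the two lengths agree to that order, so it does not tell us which model is chosen.

For finite variables, a penalty of order $\log\log n$ already gives consistency [17]. The continuous case was taken up in [19]. It needs some restriction on the source, because Boeken et al. [3] and Sutherland [16] showed that conditional independence cannot be tested consistently in general. Tests do exist under smoothness [3], [12], but a test is not a description length.

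Among Bayesian results, Jiang and Tokdar [9] assume independent features and a regression function whose smoothness is bounded on both sides. Liu, Ročková and Wang [11] assume a Hölder regression function and an irrepresentability condition. For nonparametric Bayesian networks, Aragam [11] obtains consistency after replacing the score by pairwise tests.

We show that efficient description lengths identify the model above the smoothness $d/4$ and fail below it. The smoothness in question is that of the dependence *among the features*.

The reason is as follows. Let the means of $Y$ and $W$ oscillate on $N$ cells of $Z$, with common random signs and amplitudes $a$ and $\varepsilon=N^{-\beta/d}$. One parameter for $W$ saves about $na^2\varepsilon^2$ nats. A code that does not see $W$ can save only about $(na^2)^2/N$. The first saving is the larger one until it reaches $N\varepsilon^4=N^{1-4\beta/d}$.

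To attain the threshold, we must build codes that collect the second saving. Every model is the smaller one in some comparisons and the larger one in others, so these savings must also be balanced across all sets of variables.

Random signs and the exponent $d/4$ are familiar from testing and quadratic functionals [8], [2], and common signs from [13]. Category arguments for inconsistency go back to Freedman [7] and are used in [3], [16]. Yang [20] found a different conflict between estimation and identification in parametric regression.

Section II defines sources and regret. Section III defines the criteria and states the converse. Sections IV and V give the two constructions, and Section VI concludes. The theorems are proved in the Appendices.

## II. Universal Coding

### A. Sources

There are $m$ variables. Each is either *continuous*, with range $[0,1)$, or *finite*, with at least two values. Densities are taken with respect to the product of the uniform distributions, and $\|\cdot\|$ is the corresponding $L^2$ norm. We write unions of sets of variables by juxtaposition. Logarithms are natural.

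A *source* $P$ is i.i.d. with a density $p$ bounded away from zero and infinity. For a density or conditional probability $q$, we write $q^n$ for its likelihood on the $n$ examples.

For a set $S$ of variables and $j\ge1$, cut each continuous range into $2^j$ equal intervals and each finite range into points. This gives the *cells of level* $j$. Let $N_j(S)$ be their number.

Fix an integer $r\ge m$. A bounded function is *$\beta$-smooth* if, for some $C$ and all $j$, it is a.e. within $C2^{-j\beta}$ of a polynomial on each cell of level $j$. The polynomial has degree at most $r$ in each continuous coordinate.

*Example 1:* Every bounded measurable function is $0$-smooth. Histograms are $\beta$-smooth for every $\beta$. Hölder functions of exponent $\beta\le r+1$ are $\beta$-smooth by Taylor's theorem.

For $\beta>0$, the oscillation of a $\beta$-smooth function on a cell of level $j$ is
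$$O(2^{-j\beta_0}),\qquad \beta_0:=\min(\beta,1)/2. \tag{1}$$
Indeed, its approximating polynomials at level $\lceil j/2\rceil$ are bounded on their cells, so they have gradient $O(2^{j/2})$ there.

### B. Regret

A *joint code* for $S$ is a function $\nu_S\ge0$ of the $n$ values of $S$ whose integral is at most one. Its *regret at level* $j$ is the supremum of $\log(q^n/\nu_S)$ over all data and all histogram densities $q$ of level $j$.

Let $Y$ have a finite range $B$. A *conditional code* given $H$ is a function $Q_H(y^n|x_H^n)\ge0$ whose sum over $y^n$ is at most one. Its regret at level $j$ is defined in the same way, with $q$ ranging over *tables*. A table is a conditional probability $q(y|x_H)$ that is constant on the cells of level $j$.

Codes may depend on $n$. Prior weights of models are absorbed into them.

*Proposition 1 (Krichevsky-Trofimov [10]):* On an alphabet of size $k$, the Dirichlet$(\frac12,\dots,\frac12)$ mixture has regret at most $\frac{k-1}2\log n+Ck$, where $C$ is an absolute constant.

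By Markov's inequality and the Borel-Cantelli lemma,
$$T_n\ge0,\quad ET_n\le1\quad\Longrightarrow\quad T_n\le n^2\ \text{ eventually a.s.} \tag{2}$$
Consequently, a code with regret $o(n)$ at every level is universal:
$$\frac1n\log\frac{p_S^n}{\nu_S}\to0\quad\text{a.s.} \tag{3}$$
The lower limit follows from (2). For the upper limit, compare $\nu_S$ with the level-$j$ histogram of $p_S$ and let $j\to\infty$. The same argument applies to conditional codes.

## III. MDL/Bayesian Criteria

### A. Two Forms of the Criterion

Let $Y$ be a variable, and let $Z$ and $W\ne\emptyset$ be disjoint sets of other variables. Both forms of the criterion appear in [18]. The *ratio criterion* and the *conditional criterion* discard $W$ when, respectively,
$$\Delta_n:=\log\frac{\nu_{ZY}/\nu_Z}{\nu_{ZWY}/\nu_{ZW}}>0,\qquad \Delta_n:=\log\frac{Q_Z}{Q_{ZW}}>0 .$$

A criterion is *consistent* if a.s. $\Delta_n\to+\infty$ when $Y\perp W\mid Z$, and $\Delta_n\to-\infty$ otherwise. For universal codes, (3) gives $\Delta_n/n\to-I(Y;W|Z)$. Hence only the conditionally independent case needs proof.

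Let $\mathcal C(d,\alpha,\beta)$ consist of the sources and triples $(Y,Z,W)$ such that $Z$ has at most $d$ continuous variables, $p(y|z)$ is $\alpha$-smooth, and $p(w|z)$ is $\beta$-smooth. Here $d\ge1$, $\alpha\ge0$ and $\beta>0$. Put
$$\beta':=\min(\beta,d/4),\qquad \gamma:=\frac{d-4\beta'}{d+2\alpha-2\beta'}<1 .$$

### B. The Cost of Consistency

**Theorem 1:** Let $Z$ consist of $d$ continuous variables, let $Y$ and $W$ be binary, and let $\beta<d/4$. Suppose that either

(a) a conditional criterion has regret $o(n^\gamma)$ at every level, or

(b) $\alpha=\beta$, and a ratio criterion has regret $o(n^{\gamma})=o(n^{1-4\beta/d})$ at every level.

Then there is a source in $\mathcal C(d,\alpha,\beta)$ such that $Y\perp W\mid Z$ and $\limsup_nP(\Delta_n<0)=1$.

(See Appendix A for the proof.)

*Example 2:* The measures of [18] on these partitions have regret $O(\log n)$ at every level. The feature selection rule proposed there is therefore inconsistent on $\mathcal C(d,\beta,\beta)$ for every $\beta<d/4$, whatever positive weights are given to the levels.

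## IV. A Consistent Ratio Criterion

### A. Construction

We first define an operator on $L^2$ of the unit cube of all the continuous variables. Let $l=(l_i)$ be a vector of nonnegative integers, and let $k\ge0$. Let $P_{l,k}$ be the orthogonal projection onto the functions that are polynomials, of degree at most $rk$ in each coordinate, on every dyadic box with sides $2^{-l_i}$. Put
$$\langle l\rangle:=\sum_{t\ge1}\Big\lceil\frac{\#\{i:l_i\ge t\}}d\Big\rceil,\qquad t_l:=\frac{2^{-d\langle l\rangle/2}}{(\langle l\rangle+1)^{m+2}},$$
$$K:=\sum_{l,k}t_l2^{-k}P_{l,k},\qquad \|g\|_K^2:=\langle g,Kg\rangle .$$

We have $\sum_il_i\le d\langle l\rangle$ and $\max_il_i\le\langle l\rangle$. Also $\|P_{l,k}g\|_\infty\le(rk+1)^m2^{\sum l_i/2}\|g\|$. Summing, and noting that $P_{0,0}$ is the mean, we obtain
$$\|Kg\|_\infty\le C\|g\|,\qquad \|Kg\|\le C\|g\|_K,\qquad \Big|\int g\Big|\le\|g\|_K. \tag{4}$$
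Each $P_{l,k}$ is a tensor product of projections that preserve constants. Thus $K$ commutes with integrating out any coordinate.

Let $R_n=o(n)$ and $R_n/\log n\to\infty$. Choose $j=j(n)\to\infty$ so slowly that $N_j(S)\log n=o(R_n)$ for all $S$.

Fix $S$. Let $J_i$ be the level-$j$ cell of the $i$-th example, and let $u_i$ be its position in that cell, rescaled to the unit cube of $S$. Let $\varphi_u$ represent the functional $g\mapsto K(g-\int g)(u)$ on $L^2$ of that cube. By (4), $\|\varphi_u\|\le C$.

For each cell $J$, define
$$F_J:=\lambda_S\cdot\operatorname{average}\{\varphi_{u_i}:i\le n/2,\ J_i=J\},\qquad \lambda_S:=\frac1j\Big(1-\frac{|S|^2}{2m^2}\Big),$$
where an empty average is zero. Clip $F_J$ to $[-\frac14,\frac14]$ and subtract the mean of the result to obtain $\bar F_J$.

Let $\nu_{S,j}$ be the Krichevsky-Trofimov probability of $J_1\cdots J_n$ multiplied by $N_j(S)^n$. Our code is
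$$\nu_S:=e^{-|S|^2R_n}\,\nu_{S,j}\,\frac{1+M_S}2,\qquad M_S:=\prod_{i>n/2}\{1+\bar F_{J_i}(u_i)\}. \tag{5}$$
Given the cells and the first half of the data, $M_S$ integrates to one. Hence (5) is a joint code. Betting on an estimated kernel function, as $M_S$ does, is an idea from sequential testing [15].

**Theorem 2:** The codes (5) have regret $O(R_n)$ at every fixed level. Their ratio criterion is consistent on $\mathcal C(d,0,\beta)$, simultaneously for all triples and all $\beta>d/4$.

(See Appendix B for the proof.)

### B. Bayesian Networks

Give a directed acyclic graph the score
$$\prod_Y\frac{\nu_{\mathrm{pa}(Y)Y}}{\nu_{\mathrm{pa}(Y)}},$$
where $\mathrm{pa}(Y)$ is the parent set of $Y$. An edge $W\to Y$ is *covered* if $\mathrm{pa}(Y)=\mathrm{pa}(W)\cup\{W\}$. Reversing a covered edge leaves the score unchanged.

*Proposition 2 (Chickering [4]):* Suppose every independence implied by $\mathcal H$ is implied by $\mathcal G$. Then $\mathcal G$ can be transformed into $\mathcal H$ through acyclic graphs, by adding edges and reversing covered edges.

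In particular, Markov equivalent graphs have equal scores.

**Corollary 1:** Suppose any $m-2$ variables include at most $d$ continuous ones. Let $p$ be Hölder of some exponent greater than $d/4$, and let its conditional independences be exactly those of $\mathcal G$. Then, eventually a.s., the maximizers of the score are exactly the graphs equivalent to $\mathcal G$.

*Proof:* By (3), a graph along which $p$ does not factorize loses exponentially. Any other graph is reached from $\mathcal G$ as in Proposition 2. At least one addition is needed unless the graph is equivalent to $\mathcal G$. Whenever $W\to Y$ is added, $Y\perp W\mid\mathrm{pa}(Y)$ holds. All conditional densities are Hölder, so Theorem 2 shows that each addition eventually lowers the score. □

## V. A Consistent Conditional Criterion

The code (5) uses a single level for each $n$. For feature selection we can do better. We perturb the hierarchical histogram prior (see [6]) and keep its regret at all levels at once.

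Let $1\le R_n=o(n)$, and put $\Lambda(N):=\frac{|B|-1}2N\log^+(n/N)$. For a feature set $H$ and a level $j$, draw a conditional probability as follows.

1. Draw a table $q$ of level $j$ from the product $D_j$ of Dirichlet$(\frac12,\dots,\frac12)$ laws. Stop with probability $1-\rho_j$, where $\rho_j:=n^{-3}e^{-\Lambda(N_j(H))/2}$.

2. Otherwise draw $\iota=(l,u,y_0)$. The level $l\ge j$ has probability $2^{j-l-1}$, and $y_0$ is uniform on $B$. The function $u$ is uniform among the products of Legendre polynomials of degree at most $r(m-|H|)$ in each continuous coordinate, normalized by $\|u\|_\infty=1$. Let $u_I$ be its copy on a cell $I$ of level $l$.

3. Put
$$\tau_l(H):=l^{-|H|}\min\Big\{1,\sqrt{\frac{R_n+N_j(H)}{N_l(H)}}\Big\},\qquad \sigma^2:=\frac{\tau_l(H)N_l(H)}n .$$
Independently for each $I$, let $a_I=0$ with probability $\frac12$. Otherwise let $a_I$ be a $N(0,\sigma^2)$ variable clipped to $[-\frac12,\frac12]$.

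4. Replace $q(y|x)$, for $x\in I$, by
$$q(y|x)\big[1+a_Iu_I(x)\big(1\{y=y_0\}-q(y_0|x)\big)\big].$$

Let $Q_{H,j}$ be the marginal likelihood under this prior, which depends on $n$ but not on the data. Define
$$Q_H:=e^{-|H|R_n}\sum_{j\ge1}\omega_j(H)Q_{H,j},\qquad \omega_j(H)\propto2^{-j}e^{-N_j(H)},\quad \sum_j\omega_j(H)=1. \tag{6}$$

**Theorem 3:** For all $n\ge2$ and all $j$, the regret of (6) at level $j$ is at most
$$\frac{|B|-1}2N_j(H)\log n+C\{N_j(H)+j\}+|H|R_n .$$
The conditional criterion is consistent on $\mathcal C(d,\alpha,\beta)$ if either

(a) $\beta>d/4$, in which case $R_n=1$ suffices, or

(b) $R_n/\{n^\gamma(\log n)^{2m+4}\}\to\infty$.

(See Appendix C for the proof.)

*Remark 1:* Let $Z$ be the minimal feature set, and suppose the assumptions hold for every $W$. Then maximizing $Q_H$ selects $Z$ eventually a.s. Supersets of $Z$ are excluded by Theorem 3, and all other sets by (3).

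*Remark 2:* By Theorems 1 and 3, $\gamma$ is the exact exponent of the regret that a consistent conditional criterion must pay. The choice $R_n=n/\log n$ works for every $\beta>0$. Below $d/4$ the model can thus still be identified, but only by giving up compression.

*Example 3:* If $p(w|z)$ is Lipschitz and $d\le3$, no growing penalty is needed, however irregular $p(y|z)$ is. If $d=8$, $\alpha=2$ and $\beta=1$, the cost is $n^{2/5}$ up to logarithmic factors.

## VI. Concluding Remarks

We found the smoothness at which efficient description lengths begin to identify the model. It is $d/4$ for both forms of the criterion:

- ratios of joint measures, which give a consistent Bayesian network score;
- conditional measures, for which we also obtained the exact exponent below the threshold.

The exact exponent for ratio criteria remains open, as do the logarithmic factors at $\beta=d/4$. Our sources are i.i.d. Theorem 1 does not apply to Markov order identification, where the code for each order sees the whole sequence.

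## Appendix A: Proof of Theorem 1

Let $Y,W\in\{-1,1\}$, and let $P_{f,b}$ have density $(1+yf(z))(1+wb(z))$. Let $\mathcal S_\alpha$ consist of the functions with $|f|\le\frac14$ whose essential oscillation is at most $2^{-l\alpha}$ on each cell of each level $l$. This set is closed in $L^1$. For $(f,b)\in\mathcal S_\alpha\times\mathcal S_\beta$, the source is in $\mathcal C(d,\alpha,\beta)$ and $Y\perp W\mid Z$.

The sets
$$U_k:=\{(f,b):P_{f,b}(\Delta_n<0)>1-1/k\text{ for some }n\ge k\}$$
are open. By Baire's theorem, it suffices to show that each is dense.

The pairs $(f_0,b_0)=(1-\theta)(f',b')$ are dense, where $0<\theta<1$ and $f'\in\mathcal S_\alpha$, $b'\in\mathcal S_\beta$ are dyadic step functions. Fix such a pair and an arbitrarily small $\theta_1\in(0,\theta/4]$. For $L\to\infty$, put
$$N=2^{Ld},\quad a=\theta_12^{-L\alpha},\quad\varepsilon=\theta_12^{-L\beta},\quad n=\Big\lfloor\frac{N\varepsilon^2}{60a^2}\Big\rfloor,\quad V=na^2\varepsilon^2 .$$
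Then $n\to\infty$ and $V\asymp n^\gamma$.

Let $g$ take independent fair signs on the cells of level $L$. The pair $(f,b)=(f_0+ag,\,b_0+\varepsilon g)$ lies in $\mathcal S_\alpha\times\mathcal S_\beta$, and each component has moved by at most $\theta_1$.

*Step 1: the gain from $W$.* Let $\zeta=YW/(1+Yf_0(Z))$. Then $|\zeta|\le\frac43$ and
$$E_{f,b}\,\zeta=a\varepsilon\int\frac1{1-f_0^2}+a\int\frac{b_0g}{1-f_0^2}.$$
By symmetry, $E_{f,b}\,\zeta\ge a\varepsilon$ for at least half of the $g$. Take $t=a\varepsilon/4$. For these $g$, the variable $\log(1+t\zeta)$ has mean at least $ta\varepsilon-2t^2=a^2\varepsilon^2/8$ and variance $O(t^2)$. By Chebyshev's inequality, with probability tending to one,
$$\sum_{i=1}^n\log\frac{1+y_i(f_0(z_i)+tw_i)}{1+y_if_0(z_i)}\ge\frac V{10}. \tag{7}$$

*Step 2: the gain without $W$.* Let $\mathcal E$ be the event that $2^nQ_Z$ in case (a), or $\nu_{ZY}$ in case (b), exceeds $e^{V/30}\prod_i(1+y_if_0(z_i))$. It depends only on $(z^n,y^n)$, and $P_{f_0,b_0}(\mathcal E)\le e^{-V/30}$.

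Average the law of $(z^n,y^n)$ over $g$. Its likelihood ratio against the unperturbed law has second moment
$$E_{g,g'}\Big(1+a^2\int\frac{gg'}{1-f_0^2}\Big)^n\le e^{n^2a^4/N}\le e^{V/60},$$
where $g'$ is an independent copy of $g$. Here we used $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$. By the Cauchy-Schwarz inequality, $E_gP_{f,b}(\mathcal E)\le e^{-V/120}$.

In case (b) we have $a=\varepsilon$. The same bound therefore holds for the event that $\nu_{ZW}$ exceeds $e^{V/30}\prod_i(1+w_ib_0(z_i))$.

*Step 3: comparison.* We can thus choose $g$ so that, with probability tending to one, (7) holds and the events of Step 2 do not occur.

The table $\{1+y(f_0+tw)\}/2$ has a level that does not depend on $L$. So do the densities $1$ and $(1+wb_0)\{1+y(f_0+tw)\}$. Apply the regret assumption to $Q_{ZW}$ in case (a), and to $\nu_Z$ and $\nu_{ZWY}$ in case (b). In both cases,
$$\Delta_n\le\frac{2V}{30}-\frac V{10}+o(V)<0 .$$
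Hence $(f,b)\in U_k$ for large $L$. □

## Appendix B: Proof of Theorem 2

The regret bound follows from Proposition 1, because $M_S\ge0$ and $j(n)\to\infty$. Assume $Y\perp W\mid Z$. In this appendix and the next, $c,C>0$ denote constants that may depend on the source but not on $n$ or on the levels.

Let $\bar p_S$ be the level-$j$ histogram of $p_S$. Let $1+h_{S,J}$ be the density of the rescaled position given the cell $J$. The functions $h_{S,J}$ are uniformly bounded and have mean zero. Put
$$\Gamma(S):=\frac n2\sum_JP(J)\|h_{S,J}\|_K^2 .$$

*Step 1: the code length.* We claim that a.s.
$$\log\nu_S=\log\bar p_S^n+(1+o(1))\lambda_S\Gamma(S)-|S|^2R_n+o(R_n). \tag{8}$$
Proposition 1 and (2) give $\log\nu_{S,j}=\log\bar p^n_S+o(R_n)$, so it remains to evaluate $M_S$.

Put $n_J=nP(J)/2$. By Chernoff's bound, a.s. each half of the data has $(1+o(1))n_J$ points in $J$, uniformly in $J$. Condition on the cells, fix $J$, and write $h=h_{S,J}$ and
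$$\epsilon_J:=\lambda_S^2n_J\|h\|_K^2+\log n .$$
Each of the following fails with probability $O(n^{-4})$.

- We have $n_J\|F_J\|^2=O(\epsilon_J)$. The $\varphi_{u_i}$ are bounded in norm and have mean $Kh$, so this follows from the bounded differences inequality and (4).
- We have $n_J\langle F_J,h\rangle=\lambda_Sn_J\|h\|_K^2+O(\epsilon_J)$. The variables $\langle\varphi_{u_i},h\rangle=Kh(u_i)$ are bounded, with mean $\|h\|_K^2$ and variance $O(\|h\|_K^2)$, so Bernstein's inequality applies.
- Given the first half, the sum of $\log(1+\bar F_J(u_i))$ over the second half is within $O(n_J\|F_J\|^2+\log n)$ of its mean. Its terms are bounded and have variance $O(\|F_J\|^2)$, so Bernstein's inequality applies again.

Clipping changes $F_J$ by at most $F_J^2$. Hence each term of the last sum has mean $\langle F_J,h\rangle+O(\|F_J\|^2)$. Summing over $J$ and using $\lambda_S\to0$, we get
$$\log M_S=(1+o(1))\lambda_S\Gamma(S)+O(N_j(S)\log n).$$
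Since $\Gamma(S)\ge0$, this proves (8).

*Step 2: a multiplier bound.* Fix a cell of $ZWY$. Let $h_0,h_1,h_2,h_3$ be the functions $h_{S,J}$ of its projections to $Z$, $ZY$, $ZW$, $ZWY$. On this cell put
$$g_1=h_1-h_0,\quad g_2=h_2-h_0,\quad b=\frac{p(w|z)}{\bar p_{ZW}/\bar p_Z}-1,\quad 1+\kappa=\frac{\bar p_{ZWY}\,\bar p_Z}{\bar p_{ZY}\,\bar p_{ZW}} .$$
We have $1+h_2=(1+h_0)(1+b)$. Conditional independence gives $(1+\kappa)(1+h_3)=(1+h_1)(1+b)$. Therefore
$$(1+\kappa)h_3=h_0+g_1+g_2+g_1b-\kappa,\qquad\kappa=\int g_1b. \tag{9}$$

The denominator in $b$ is an average of $p(w|z)$ over the cell. By smoothness and (1), we can thus write $b=\sum_{i\ge0}b_i$ in the rescaled coordinates. Here $b_i$ is piecewise polynomial of degree at most $r$ on cubes of side $2^{-i}$, and
$$\|b_i\|_\infty\le\delta2^{-i\beta},\qquad\delta:=C2^{-j\beta_0}.$$

Let $l'$ be obtained from $l$ by replacing each entry that belongs to $Z$ by its maximum with $i$. Then
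$$\|P_{l,k}(g_1b_i)\|\le\|b_i\|_\infty\|P_{l',k+1}g_1\| .$$
To see this, fix the $W$ coordinates, on which $g_1$ does not depend. In the remaining coordinates, multiplication by $b_i$ maps the range of $P_{l,k}$ into that of $P_{l',k+1}$, and the bound follows by duality. The projection in the $W$ coordinates is a contraction.

Since $Z$ has at most $d$ continuous variables, $\langle l'\rangle\le\langle l\rangle+i$. Hence $t_l\le2^{di/2}(i+1)^{m+2}t_{l'}$. Each $l'$ arises from at most $(i+1)^m$ vectors $l$. As $\beta>d/4$, we conclude that
$$\|g_1b\|_K\le C\delta\sum_{i\ge0}(i+1)^{m+1}2^{-i(\beta-d/4)}\|g_1\|_K\le C\delta\|g_1\|_K. \tag{10}$$

*Step 3: orthogonality.* Let $\bar E$ average over the cells $(\bar z,\bar w,\bar y)$ with weights $P(\bar z)P(\bar w|\bar z)P(\bar y|\bar z)$. The true weights are $1+\kappa$ times these.

The function $g_1$ vanishes after averaging over $\bar y$ and integrating out the position of $Y$. The same holds for $g_2$ and $W$. Since $K$ commutes with these integrations, $h_0,g_1,g_2$ are mutually orthogonal for $\frac n2\bar E\langle\cdot,K\cdot\rangle$. Let $T_0,T_1,T_2$ be their squared norms, and let $T=T_0+T_1+T_2$. Then
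$$\Gamma(Z)=T_0,\qquad\Gamma(ZY)=T_0+T_1,\qquad\Gamma(ZW)=T_0+T_2 .$$
By (4), (9), (10) and $|\kappa|\le C\delta$,
$$\Gamma(ZWY)\le(1+C\delta)T,\qquad n\bar E\kappa^2\le C\delta^2T .$$

*Step 4: comparison.* Let $\kappa_i$ be the value of $\kappa$ on the cell of the $i$-th example. Since $\bar E\kappa=0$, we have $E\prod_i(1+\kappa_i)=(1+\bar E\kappa^2)^n$. By (2), eventually
$$\sum_i\log(1+\kappa_i)\le C\delta^2T+2\log n .$$
Each of the three numbers
$$\lambda_{ZY}+\lambda_{ZW}-\lambda_Z-\lambda_{ZWY},\qquad\lambda_{ZY}-\lambda_{ZWY},\qquad\lambda_{ZW}-\lambda_{ZWY}$$
is at least $1/(m^2j)$. The terms $-|S|^2R_n$ contribute $2|W|R_n$ to $\Delta_n$. Therefore (8) gives
$$\Delta_n\ge\frac Tj\Big\{\frac1{m^2}-o(1)-Cj\delta^2\Big\}+(2-o(1))R_n .$$
Since $j\delta^2\to0$, this tends to infinity. □

## Appendix C: Proof of Theorem 3

The regret bound follows from Proposition 1, because $\rho_j\le\frac12$ and $\omega_j(H)\ge2^{-j}e^{-N_j(H)}$.

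Assume $Y\perp W\mid Z$. Write $G=ZW$, $R=R_n$ and $f(y|z)=P(Y=y|z)$, so that $f\ge c$. Put $\hat Q_H=\sum_j\omega_j(H)Q_{H,j}$. It suffices to show that $e^{-R}\hat Q_G/\hat Q_Z\to0$ a.s.

"With high probability" will mean with failure probability $O(n^{-3})$. We use such statements for $O(\log n)$ partitions at a time, so they all hold eventually a.s.

Let $M_\iota(q)$ be the likelihood ratio of the perturbed $q$ to $q$, averaged over the $a_I$. Put
$$s_I:=nE\big[u_I(X_H)\big(1\{Y=y_0\}-q(y_0|X_H)\big)\big],\qquad\chi_\iota(q)^2:=\frac{N_l(H)}n\sum_Is_I^2,$$
where $u_I=0$ outside $I$.

**Lemma 1:** Write $\tau=\tau_l(H)$ and $\chi=\chi_\iota(q)$. Then $EM_\iota(q)\le e^{\tau\chi^2/2}$. If $\tau$ is below a constant depending on the source, then also
$$E[1/M_\iota(q)]\le e\sqrt n\,\exp\{-c\tau\chi^2+C\tau^2N_l(H)\}.$$

*Proof:* The first claim follows from
$$EM_\iota(q)=E_a\Big(1+\frac1n\sum_Ia_Is_I\Big)^n\le\exp\Big(\frac{\sigma^2}2\sum_Is_I^2\Big).$$

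For the second, make the sample size Poisson with mean $n$. It equals $n$ with probability at least $1/(e\sqrt n)$, and the cells become independent.

In one cell, the factor of $M_\iota(q)$ is $M=E_a\prod_i(1+a\xi_i)\ge\frac12$. Here the $\xi_i\in[-1,1]$ form a Poisson process of total intensity at most $Cn/N_l(H)$. Put $s=E\sum\xi_i$, $V=E\sum\xi_i^2$ and $x=\sigma|s|$. Then $\sigma^2V\le C\tau$ and $\sigma x\le C\tau$. We must show that
$$E[1/M]\le e^{-cx^2+C\tau^2}. \tag{11}$$

First let $x\ge x_1$, a large absolute constant, and assume $s>0$ by symmetry. Restrict $a/\sigma$ to $[x/2,x/2+1]$, where no clipping occurs for small $\tau$. This event has probability at least $ce^{-(x/2+1)^2/2}$, with an absolute $c$. For such $a$,
$$E\prod_i(1+a\xi_i)^{-1}\le e^{-as+2a^2V}\le e^{-x^2/2+C\tau x^2}.$$
Jensen's inequality now gives $E[1/M]\le e^{-x^2/4}$.

Next let $x\le x_1$. We have $EM=E\cosh(as)\ge1$. If $\sigma\le1$, this is at least $1+cx^2$. If $\sigma>1$, then $x\le C\tau$. In both cases $1/EM\le1-cx^2+C\tau^2$. With $a'$ an independent copy of $a$,
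$$\operatorname{Var}M=E\big[e^{(a+a')s}(e^{aa'V}-1)\big]\le V(Eae^{as})^2+C\tau^2\le C(\tau x^2+\tau^2).$$
Finally, $M\ge\frac12$ and $EM\ge1$ imply $E[1/M]\le1/EM+2\operatorname{Var}M$. This gives (11) for small $\tau$. □

*Step 1: levels that lose exponentially.* Fix a small $\theta\in(0,1/e)$. The levels with $N_j(G)>\theta n$ have total weight $O(e^{-\theta n})$. By (2), their contribution to $\hat Q_G/f^n$ is exponentially small.

The same is true of each fixed level $j$ at which $f$ is not a table. To see this, choose $y_1$ such that
$$\psi:=f(y_1|Z)-E[f(y_1|Z)\mid\text{level-}j\text{ cell of }G]\ne0 .$$
Put $3\epsilon=E\psi^2$. Let $\mathcal E$ be the event that the sample mean of $\psi1\{Y=y_1\}$ exceeds $2\epsilon$. The true mean is $3\epsilon$, so $\mathcal E$ holds eventually a.s.

If instead $Y$ is drawn from a table of level $j$, the mean is zero. After perturbation it is $\sum_Ia_I\mu_I$ with $|\mu_I|\le C/N_l(G)$. This sum is sub-Gaussian with variance parameter $C/n$, uniformly in $\iota$. Hoeffding's inequality then gives $E[1_{\mathcal E}Q_{G,j}/f^n]\le2e^{-cn}$, where this $c$ depends on $j$. Now apply (2).

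By (3), all these contributions are negligible against $\hat Q_Z$.

*Notation for Steps 2–4.* Fix $j$ with $N:=N_j(G)\le\theta n$, and put $N':=N_j(Z)\le N/2$. Let $\bar f$ be the true conditional probability of $Y$ given the level-$j$ cell of $Z$. For $H\in\{Z,G\}$, put
$$e_y^H=(f-\bar f)(y|\cdot)\,p_H .$$
Let $P_l^H$ project onto the level-$l$ piecewise polynomials of degree at most $r(m-|H|)$ in each coordinate. Let $\bar P$ project onto the level-$j$ step functions. Orthogonality of the Legendre products gives
$$\max_u\chi_{(l,u,y)}(\bar f)^2\asymp n\|P_l^He_y^H\|^2,\qquad|\chi_\iota(q)-\chi_\iota(\bar f)|\le C\sqrt n\,\|q-\bar f\|. \tag{12}$$

*Step 2: the larger model.* Put $v=n/N$. Write the count of $(J,y)$, for a level-$j$ cell $J$ of $G$, as
$$nP(J)\bar f(y|J)+s_{Jy}+\xi_{Jy},$$
where $s_{Jy}=n\int_Je_y^G$ and $\xi_{Jy}$ is centered. Put $x_{Jy}=\sqrt{q(y|J)}-\sqrt{\bar f(y|J)}\in[-1,1]$. The inequality $\log t\le2(\sqrt t-1)$ gives
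$$\log\frac{q^n}{\bar f^n}\le\sum_{J,y}\big\{-nP(J)x_{Jy}^2+C(|s_{Jy}|+|\xi_{Jy}|)|x_{Jy}|\big\}.$$
Hence, for all tables $q$ of level $j$,
$$\log\frac{q^n}{\bar f^n}\le-cn\|q-\bar f\|^2+Cn\sum_y\|\bar Pe_y^G\|^2+CT, \tag{13}$$
where $T:=\sum_{J,y}\min(\xi_{Jy}^2/v,|\xi_{Jy}|)$.

Under a Poisson sample size, the terms of $T$ are independent. By Bernstein's inequality they have a uniformly bounded exponential moment. Thus $T\le C(N+\log n)$ with high probability.

Since $\bar f\ge c$, integrating cell by cell gives
$$\int e^{-cn\|q-\bar f\|^2}dD_j\le e^{-\Lambda(N)+CN}. \tag{14}$$

Define
$$\Sigma:=n\sum_y\Big\{\|\bar Pe_y^G\|^2+\sup_{l\ge j}\tau_l(G)\|P_l^Ge_y^G\|^2\Big\}.$$
By Lemma 1, (12) and $\tau_l(G)\le1/j$,
$$EM_\iota(q)\le\exp\{C\Sigma+Cn\|q-\bar f\|^2/j\}.$$
Insert (13) into $Q_{G,j}$. Apply Markov's inequality to the remaining integral over $q$ and $\iota$, and use (14). For $j$ above a constant, with high probability,
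$$\log(Q_{G,j}/\bar f^n)\le-\Lambda(N)+C(N+\log n+\Sigma). \tag{15}$$

*Step 3: the smaller model.* In Steps 3–5, suppose $f$ is not a table of any level. Then $Z$ has a continuous variable. Since $\gamma$ is nondecreasing in $d$, we may assume that it has exactly $d$. Put
$$L:=\max\Big\{j,\Big\lceil\frac{\log_2n}{d+2\alpha-2\beta'}\Big\rceil\Big\}=O(\log n),$$
$$\Gamma:=n\max_{y}\max_{j\le l\le L}\tau_l(Z)\|P_l^Ze_y^Z\|^2 .$$
By (12), some $\iota$ with $l\le L$ has $\tau_l(Z)\chi_\iota(\bar f)^2\ge c\Gamma$. Its prior probability is at least $n^{-C}$.

Let $\mathcal U$ be the set of tables on $Z$ whose entries are within $c\sqrt{N'/n}$ of those of $\bar f$. Then $D_j(\mathcal U)\ge e^{-\Lambda(N')-CN'}$. For $q\in\mathcal U$,
$$E[\bar f^n/q^n]\le(1+CN'/n)^n,\qquad\chi_\iota(q)^2\ge\tfrac12\chi_\iota(\bar f)^2-CN' .$$
Also $\tau_l(Z)^2N_l(Z)\le(R+N')/j^2$.

Let $A$ be the $D_j$-average of $M_\iota(q)q^n/\bar f^n$ over $\mathcal U$. For $j$ above a constant, Jensen's inequality, the Cauchy-Schwarz inequality and Lemma 1 give
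$$EA^{-1/2}\le\exp\{-c\Gamma+C(N'+\log n+R/j^2)\}.$$
Apply Markov's inequality and include the weight $\rho_j$. With high probability,
$$\log(Q_{Z,j}/\bar f^n)\ge c\Gamma-\tfrac32\Lambda(N')-C(N'+\log n+R/j^2). \tag{16}$$

*Step 4: comparing the signals.* We claim that
$$\Sigma\le o(1)\Gamma+C\sqrt{(R+N')n^\gamma}, \tag{17}$$
where $o(1)$ refers to $\min(j,n)\to\infty$.

The choice of $L$ gives
$$n2^{-2L(\alpha+\beta)}\le n^\gamma,\qquad n2^{-L(2\alpha+d/2)}\le n^{\gamma/2}.$$
Moreover $\tau_l(G)\le\tau_l(Z)/j$, and $\tau_l(Z)$ decreases in $l$.

Fix $y$, and write $e=e_y^Z$ and $E_l=\sqrt n\|P_l^Ze\|$. The function $g=(f-\bar f)(y|\cdot)$ is within $C2^{-L\alpha}$ of the range of $P_L^Z$. Also $\langle e,g\rangle\asymp\|g\|^2\asymp\|e\|^2$. Hence
$$\sqrt n\|e\|\le CE_L+C\sqrt n\,2^{-L\alpha}. \tag{18}$$
The terms of $\Sigma$ with $l>L$ are therefore at most
$$Cj^{-1}\tau_L(Z)\,n\|e\|^2\le C\Gamma/j+C\sqrt{(R+N')n^\gamma}.$$

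Now let $j\le l\le L$. We have $e_y^G=e(z)p(w|z)$, and the projections are tensor products. It thus suffices to bound $\langle e,\psi b\rangle$ uniformly in $w$, where $b=p(w|\cdot)$. Here $\psi$ is any level-$l$ piecewise polynomial in $z$ of degree at most $r(m-|G|)$ with $\|\psi\|\le1$. For $\bar P$, we take $l=j$ and let $\psi$ be a step function.

Let $b^{(k)}$ be the level-$k$ approximation of $b$. For $k>l$, the function $\psi(b^{(k)}-b^{(k-1)})$ lies in the range of $P_k^Z$. Telescoping up to $L$ and using (18), we get
$$\sqrt n\,|\langle e,\psi(b-b^{(l)})\rangle|\le C\sum_{k=j}^L2^{-k\beta}E_k+Cn^{\gamma/2}\le\delta\sqrt\Gamma+Cn^{\gamma/2},$$
where
$$\delta:=C\sum_{k\ge j}k^{m/2}2^{-k\beta}+CR^{-1/4}\sum_{j<k\le L}k^{m/2}2^{k(d/4-\beta)} .$$
If $\beta>d/4$, both sums are bounded by tails of convergent series. Otherwise the second term is at most $C\{n^\gamma(\log n)^{2m+4}/R\}^{1/4}$. In either case $\delta=o(1)$.

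It remains to treat $b^{(l)}$. We have $\sqrt n|\langle e,\psi b^{(l)}\rangle|\le CE_l$, and $\tau_l(G)E_l^2\le\Gamma/j$.

For $\bar P$, note that $e$ integrates to zero on each cell of level $j$. We may therefore subtract the cell means from $b^{(j)}$. By (1) and $\tau_j(Z)=j^{-|Z|}$,
$$\sqrt n\,|\langle e,\psi b^{(j)}\rangle|\le C2^{-j\beta_0}E_j\le C2^{-j\beta_0}j^{m/2}\sqrt\Gamma .$$
Since $n^\gamma\le R$ for large $n$, (17) follows.

*Step 5: conclusion when $f$ is not a table.* We have $\frac32\Lambda(N')\le\frac34\Lambda(N)+CN$. Also $n^\gamma$ is either $1$ or $o(R)$. Combining (15)–(17), for $j\ge j_0$ and large $n$,
$$\log(Q_{G,j}/Q_{Z,j})\le R-\tfrac14\Lambda(N)+C(N+\log n),$$
where $C$ does not depend on $\theta$ or $j_0$.

Choose $\theta$ so that $CN\le\Lambda(N)/8$ whenever $N\le\theta n$. Then enlarge $j_0$ so that, for large $n$, $\Lambda(N)/8\ge(C+1)\log n$ whenever $2^{j_0}\le N\le\theta n$. For all these levels, $e^{-R}Q_{G,j}\le Q_{Z,j}/n$.

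Sum over $j$, using $\omega_j(G)\le C\omega_j(Z)$. Step 1 covers the remaining levels.

*Step 6: conclusion when $f$ is a table.* Let $j_*$ be its least level, and put $k=(|B|-1)N_{j_*}(Z)$. The regret bound gives $\hat Q_Z\ge cn^{-k/2}f^n$. By Step 1, only levels $j\ge j_*$ with $N=N_j(G)\le\theta n$ matter. For these, $\bar f=f$ and $\Lambda(N)\ge k\log n-C$.

Their perturbed components have total weight $O(n^{-3-k/2})$. By (2), these contribute $O(n^{-1-k/2})f^n$.

By (13) and (14), each unperturbed component is at most $f^ne^{-\Lambda(N)+CN+CT}$. If $\theta$ is small and $N$ exceeds a large constant, this is at most $n^{-k}f^n$ with high probability. Only finitely many partitions remain. For each of them, $T=O(\log\log n)$ a.s. by the law of the iterated logarithm, which gives the bound $n^{-k+o(1)}f^n$.

Hence $\hat Q_G/\hat Q_Z\to0$ a.s. □
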